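# NESTED COMPONENT ALIGNMENT: THE EXACT COST OF TASK DOMINANCE IN MULTI-TASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much an imbalance between tasks has to slow down multi-task optimization. Consider $T$ convex losses, ordered by weight, whose unweighted partial sums have condition number $\kappa$ on unknown subspaces. The tasks may overlap and conflict. Let $D$ be the ratio of the largest weight to the smallest. For every weight vector, the optimal number of steps for reaching the weighted optimum within distance $\varepsilon$ is

$$\Theta\Big(\sqrt{\kappa\min\{\kappa,D\}}\;\log(D_\kappa/\varepsilon)\Big),$$

where $D_\kappa\le\min\{D,\kappa^{T-1}\}$ is explicit. The cost of dominance therefore saturates, and one bound covers all weights, including strict priorities. Our method uses at most $2T$ backward passes per step. The lower bound allows randomization and any dimension-independent number of full Jacobians per step. On the same problems, methods that see only the total loss can need $\kappa^{T/2}$ steps.

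## 1 INTRODUCTION

Multi-task learning (MTL) fits one model to several losses, and these losses often have very different magnitudes. The largest one then dictates the step size. Directions that matter only to the smaller ones are learned slowly. Rescaling the losses restores the speed, but it also moves the optimum.

Senushkin et al. (2023) set out to remove this dominance while keeping the optimum defined by a given preference vector $w$. They measure dominance by the condition number of the matrix $G_\theta$ of task gradients, and they equalize its singular values. Their convergence proof uses a bound on this condition number at every iterate. However, $G_\theta w=0$ at the optimum. If some task gradient is nonzero there, the condition number is unbounded nearby. This leaves their motivating question open: *can a gradient-based method reach the prescribed optimum at a speed that does not deteriorate with the imbalance?*

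We answer it for convex systems that are well conditioned once the weights are removed. With equal weights, the optimal rate is $\sqrt\kappa$ steps per halving of the error. We show that with arbitrary weights it is at most of order $\kappa$, however many scales are present, and that this cannot be improved.

Our contributions are the following. *(i)* We give a method whose complexity is bounded uniformly over all preferences (Theorem 1). *(ii)* We prove that its number of steps is optimal up to an absolute constant, for each preference vector separately (Theorem 2). *(iii)* We extend it to strict priorities and to nonlinear encoders with well-conditioned Jacobians.

## 2 RELATED WORK

Gradient manipulation methods (Désidéri, 2012; Sener & Koltun, 2018; Yu et al., 2020) are mostly analyzed through Pareto stationarity, which does not specify a trade-off. Hu et al. (2026) give a unified treatment. CAGrad (Liu et al., 2021) keeps the average loss as its target, with a guarantee of gradient-descent type for that loss. Kurin et al. (2022) and Xin et al. (2022) question empirically whether such methods improve on a weighted sum.

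Two complexity results are closest to ours. Kelner et al. (2022) minimize a sum of $T$ functions at different scales using only the summed gradient. They need about $\kappa^{T/2}\log^{T-1}(\kappa D)$ queries per halving of the error, which they prove is nearly optimal. Their functions act on mutually *orthogonal* subspaces, so with separate gradients their problem decouples. Ours does not. Salim et al. (2022), building on Scaman et al. (2017), find the optimal complexity of strongly convex minimization under an affine constraint. This is essentially the case $T=2$, $D=\infty$ of our result, with a quadratic first task. Nesting such solvers multiplies the cost at each level. We show that this multiplication is avoidable. Some regularity is needed, since Zhang et al. (2024) prove an intractability result for two merely convex levels.

Several of our tools are classical. Grouping weights into layers comes from stiff least squares (Vavasis & Ye, 1996), where Bobrovnikova & Vavasis (2001) use an enlarged linear system to obtain weight-independent numerical accuracy. We use an augmented Lagrangian (Hestenes, 1969) with projected multiplier estimates (Fletcher, 1970). Our hard instance adapts the path construction of Scaman et al. (2017). Its extension to randomized methods follows the random-rotation arguments of Woodworth & Srebro (2016) and Chewi et al. (2023).

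## 3 PROBLEM FORMULATION AND NOTATION

Let $\mathcal L^1,\dots,\mathcal L^T:\mathbb R^d\to\mathbb R$ be convex and differentiable. Preferences and loss magnitudes are both absorbed into known weights $w_1\ge\dots\ge w_T>0$. We minimize

$$\mathcal L(\theta)=\sum_{i=1}^T w_i\mathcal L^i(\theta).$$

Write $F_k=\mathcal L^1+\dots+\mathcal L^k$ and $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Definition 1** (Conditioned system). *The losses are **$\kappa$-conditioned** if for each $k$ there is a subspace $U_k$, with orthogonal projector $\Pi_k$, such that $F_k=F_k\circ\Pi_k$ and*

$$\tfrac1{2\kappa}\|\Pi_k(x-y)\|^2\le B_{F_k}(x,y)\le\tfrac12\|\Pi_k(x-y)\|^2\qquad\text{for all }x,y.\tag{1}$$

The method knows $\kappa$ but not the subspaces. The definition depends on the weights only through their order. After a common rescaling it holds, for some finite $\kappa$, whenever $\mathcal L^i(\theta)=\ell^i(A_i\theta)$ with $\ell^i$ smooth and strongly convex. This includes all least-squares tasks on linear, kernel or linearized models.

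Convexity gives $B_{F_k}\le B_{F_{k+1}}$, so $U_1\subseteq\dots\subseteq U_T$. Also $\mathcal L=\sum_k(w_k-w_{k+1})F_k$, where $w_{T+1}=0$. Hence $\mathcal L$ is $w_1$-smooth, and it is $(w_T/\kappa)$-strongly convex on $U_T$. Let $\theta^*$ be its unique minimizer in $U_T$.

We start at the origin and choose the unit of length so that $\|\nabla F_k(0)\|\le1$ for all $k$. The goal is $\|\theta-\theta^*\|\le\varepsilon$. This criterion protects every task, whereas a small error in $\mathcal L$ says little about a task of small weight.

A *backward pass* computes $\sum_i\lambda_i\nabla\mathcal L^i(x)$ for one chosen $x$ and $\lambda$. A *step* is a batch of queries chosen before any of their answers is seen. One step of the $\theta$-aligned method of Senushkin et al. has $T$ backward passes.

## 4 NESTED COMPONENT ALIGNMENT

The subspace $U_k\cap U_{k-1}^\perp$ is the component of task $k$ that is independent of all heavier tasks. Ideally we would divide this component of $\nabla\mathcal L$ by $w_k$. It can only be computed approximately, and the division may amplify the error by $w_1/w_k$. Our method never performs this division. Its cost is governed by the following quantity.

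**Definition 2** (Effective dominance). *The **dominance** and the **effective dominance** of $w$ are*

$$D=\frac{w_1}{w_T},\qquad D_\kappa=\prod_{i<T}\min\Big\{\frac{w_i}{w_{i+1}},\kappa\Big\}\le\min\{D,\kappa^{T-1}\}.$$

*We write $N(w,\kappa,\varepsilon)=\sqrt{\kappa\min\{\kappa,D\}}\,\log(D_\kappa/\varepsilon)$.*

### 4.1 MODEL-AGNOSTIC ALIGNMENT

**Levels.** Let $\tau_j$ be the largest weight not yet assigned to a level. Level $j$ consists of the unassigned tasks with $w_i>\tau_j/4$, and $k_j$ is its last task. There are $m\le\min\{T,1+\log_4D\}$ levels. Put $r_j=\tau_{j+1}/\tau_j\le1/4$ for $j<m$, and $r_m=0$.

For task $i$ in level $j$, let $c_i=w_i/\sum_{l\ge j}\tau_l$, which lies in $(3/16,1]$. Then

$$\mathcal L=\sum_{j=1}^m\tau_j\Phi_j,\qquad \Phi_j=\sum_{i\le k_j}c_i\mathcal L^i.$$

Let $V_j=U_{k_j}$, $P_j=\Pi_{k_j}$ and $\mu=3/(16\kappa)$. The subspaces are nested and the losses are convex, so $\Phi_j=\Phi_j\circ P_j$ and

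$$\tfrac\mu2\|P_j(x-y)\|^2\le B_{\Phi_j}(x,y)\le\tfrac12\|P_j(x-y)\|^2.\tag{2}$$

**Copies.** Level $j$ receives its own copy $x_j$ of the parameters. Consecutive copies must agree on $V_j$ and are free to differ elsewhere. Although $V_j$ is unknown, by (2) the function

$$h_j(z)=B_{\Phi_j}(z,0)$$

penalizes exactly this disagreement. Once $\nabla\Phi_j(0)$ is stored, its gradient costs one backward pass.

**Clipping.** Put $\delta=\mu/1000$, $s_j=\max\{r_j,\delta\}$, $\omega_1=1$ and $\omega_{j+1}=s_j\omega_j$. Equip $\mathcal X=V_1\times\dots\times V_m$ with the inner product $\langle x,y\rangle_\omega=\sum_j\omega_j\langle x_j,y_j\rangle$.

**Definition 3** (Aligned objective). *For multipliers $p_j\in V_j$, with $p_0=p_m=0$, the **aligned objective** on $\mathcal X$ is*

$$\Psi_p(x)=\sum_{j=1}^m\omega_j\big[\Phi_j(x_j)-\langle p_{j-1}-r_jp_j,x_j\rangle\big]+\frac1\delta\sum_{j=1}^{m-1}\omega_{j+1}h_j(x_{j+1}-x_j).$$

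The geometry uses the clipped ratios $s_j$, which bounds the running time. The linear terms use the true ratios $r_j$, which keeps the optimum exact. Block $j$ of the gradient with respect to $\langle\cdot,\cdot\rangle_\omega$ is

$$\nabla\Phi_j(x_j)-p_{j-1}+r_jp_j+\tfrac1\delta\big[\nabla h_{j-1}(x_j-x_{j-1})-s_j\nabla h_j(x_{j+1}-x_j)\big],\tag{3}$$

where the terms with $h_0$ and $h_m$ are omitted. This block lies in $V_j$, and all blocks together cost $2m-1$ backward passes.

Let $\mathrm{AGD}(f,x,\eta)$ denote Nesterov's method started at $x$ and run long enough to multiply the optimality gap by at most $\eta$. If $f$ is $\alpha$-strongly convex and $\beta$-smooth, then $\lceil\sqrt{\beta/\alpha}\log(2/\eta)\rceil$ gradients suffice (Nesterov, 2004, Sec. 2.2). Its iterates are linear combinations of $x$ and gradients, so it can run inside an unknown subspace containing these.

---

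**Algorithm 1** Nested component alignment.

1. If $D\le\kappa$, run AGD on $\mathcal L$ from $0$ and return the result.
2. Form the levels, store all $\nabla\Phi_j(0)$, and set $x=0$, $p=0$.
3. Repeat for $O(\log(D_\kappa/\varepsilon))$ epochs:
   - (a) $x\leftarrow\mathrm{AGD}(\Psi_p,\,x,\,1/200)$, using (3).
   - (b) Set $g_m=0$ and $g_{j-1}=\nabla\Phi_j(x_j)+r_jg_j$ for $j=m,\dots,1$.
   - (c) For all $1\le j<m$ in parallel, $p_j\leftarrow\mathrm{AGD}\big(h_j(g_j-\cdot),\,p_j,\,\mu/16\big)$.
4. Return $x_m$.

---

**Theorem 1.** *Let $\kappa\ge2$ and $0<\varepsilon\le1/\kappa$. For every $w$ and every $\kappa$-conditioned system, Algorithm 1 returns a point within $\varepsilon$ of $\theta^*$ in $O(N(w,\kappa,\varepsilon))$ steps. Each step has at most $2m\le2T$ backward passes, and the implied constant is absolute. In particular,*

$$O\big(\kappa\,(T\log\kappa+\log(1/\varepsilon))\big)\tag{4}$$

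*steps suffice for all weights.*

The proof is in App. B. It also covers infinite dominance. A *lexicographic optimum* minimizes $\mathcal L^1$, then $\mathcal L^2$ among the minimizers of $\mathcal L^1$, and so on.

**Corollary 1.** *Run lines 2–4 of Algorithm 1 with one task per level, $c_i=1$ and $r_j=0$. The output is within $\varepsilon$ of a lexicographic optimum after the number of steps in (4).*

### 4.2 ALIGNMENT FOR ENCODER–DECODER NETWORKS

Now let $\mathcal L^i(\theta)=\ell^i(\phi(\theta))$, with a nonlinear encoder $\phi$ and fixed decoders absorbed into the $\ell^i$. These losses need not be convex in $\theta$. Following the $Z$-aligned method of Senushkin et al., we align in representation space and assume a well-conditioned Jacobian $J=\partial\phi/\partial\theta$.

**Corollary 2.** *Let $(\ell^i)$ satisfy the assumptions of Theorem 1, with origin $\phi(\theta_0)$ and optimum $Z^*$. Put $R=\|Z^*-\phi(\theta_0)\|+2\varepsilon$. Suppose that within distance $2CR$ of $\theta_0$, the Jacobian is $\Lambda$-Lipschitz and $C^{-2}I\preceq JJ^\top\preceq I$. Then $\|\phi(\theta)-Z^*\|\le2\varepsilon$ can be reached with $O(N(w,\kappa,\varepsilon))$ steps through the decoders and $O(C^2(1+\Lambda R)\log(R/\varepsilon))$ passes through the encoder.*

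## 5 OPTIMALITY AND COMPARISON

The next theorem shows that no other way of combining task gradients needs fewer steps. Here a query returns the values and gradients of *all* tasks at a chosen point.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\varepsilon\le1/\kappa$, $T\ge2$, and let $w$ be any weight vector. For every $Q$ there is a dimension in which every randomized method making at most $Q$ queries, in at most $cN(w,\kappa,\varepsilon)$ steps, has error greater than $\varepsilon$ with probability at least $0.9$ on some $\kappa$-conditioned system. The system is quadratic and satisfies $\|\nabla F_k(0)\|\le1$ and $\|\theta^*\|\le1$.*

The proof is in App. C.

**Table 1:** Asymptotic order of the number of steps per halving of the error.

| Method | Tasks covered | Steps | Passes per step |
|---|---|---|---|
| AGD on $\mathcal L$ | overlapping | $\sqrt{\kappa D}$ | $1$ |
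| Kelner et al. (2022) | orthogonal | $\kappa^{T/2}\log^{T-1}(\kappa D)$ | $1$ |
| Salim et al. (2022) | one loss, one affine constraint | $\kappa$ | $O(1)$ |
| Algorithm 1 | overlapping | $\sqrt{\kappa\min\{\kappa,D\}}$ | $\le2m$ |
| Lower bound | overlapping | $\sqrt{\kappa\min\{\kappa,D\}}$ | any |

**Comparison with the weighted sum.** A deterministic first-order method needs $\Omega(\sqrt\chi\log(1/\varepsilon))$ queries to locate the minimizer, lying in the unit ball, of a high-dimensional quadratic with large condition number $\chi$ (Nemirovski & Yudin, 1983).

Suppose all ratios $w_i/w_{i+1}$ are at most $\kappa$. Then the intervals $[w_i/\kappa,w_i]$ cover $[w_T/\kappa,w_1]$. Splitting the spectrum among them, as in Kelner et al. (2022), writes any quadratic with spectrum in this range as the total loss of a $\kappa$-conditioned system. Deterministic methods that see only $\mathcal L$ and $\nabla\mathcal L$ therefore need $\Omega(\sqrt{\kappa D}\log(1/\varepsilon))$ passes.

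For $w_i=\kappa^{-i}$ this is $\Omega(\kappa^{T/2}\log(1/\varepsilon))$. Algorithm 1 uses $O(T^2\kappa\log(1/\varepsilon))$ passes in total on the whole class.

**The role of the partial sums.** It is not enough to assume (1) for $k=T$ alone. Take $\mathcal L^2=\|\theta\|^2/(2\kappa)$ and let $\mathcal L^1$ be any convex quadratic with Hessian at most $I/2$. Up to scale, this produces every quadratic of condition number $\kappa D/2$. Separate gradients add no information here, so the $\sqrt{\kappa D}$ bound applies to all deterministic methods.

## 6 DISCUSSIONS AND CONCLUSIONS

For conditioned systems, the goal of Senushkin et al. is attainable: the preferences can be kept exactly while their imbalance is removed from the running time. The rate worsens from $\sqrt\kappa$ to $\kappa$ as $D$ grows from $1$ to $\kappa$, and then stays there. Additional scales cost only an additive $\kappa\log D_\kappa$ steps.

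The analysis assumes exact gradients and known curvature bounds, and the method stores $O(m)$ parameter vectors. The number of steps is tight up to a constant. The total number of backward passes is determined only up to a factor $O(m)$, and we leave this gap open. We report no experiments.

# APPENDIX

## A NOTATION

| Symbol | Meaning |
|---|---|
| $g_j(x)$ | the vectors computed from $x$ in line 3(b) |
| $x^*,\ p^*$ | $x_j^*=P_j\theta^*$ and $p_j^*=g_j(x^*)$ |
| $\lvert q\rvert^2$ | $\sum_{j=1}^{m-1}\omega_{j+1}\lVert q_j\rVert^2$, the squared norm on multipliers |
| $E_1(x)$ | $\sum_{j=1}^m\omega_jB_{\Phi_j}(x_j,x_j^*)$ |
| $E_2(x)$ | $\delta^{-1}\sum_{j=1}^{m-1}\omega_{j+1}h_j(x_{j+1}-x_j)$ |
| $E(x)$ | $E_1(x)+E_2(x)$ |
| $\zeta$ | $2\delta/\mu=1/500$ |

## B PROOFS OF THE UPPER BOUNDS

**Synopsis.** We show that each epoch halves $W=E(x)+|p-p^*|^2$. An error in the multipliers has only a small effect on the aligned objective (Lemma 1). An error in the copies has a bounded effect on the multipliers (Lemma 2). Neither estimate depends on the number of levels.

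We first record the optimality conditions. We have $\nabla\Phi_j(x_j^*)=\nabla\Phi_j(\theta^*)$, so $\tau_{j+1}p_j^*=\sum_{l>j}\tau_l\nabla\Phi_l(\theta^*)$ for $0\le j<m$. Since $\nabla\mathcal L(\theta^*)=0$, this equals $-\sum_{l\le j}\tau_l\nabla\Phi_l(\theta^*)$. Therefore

$$p_0^*=p_m^*=0,\qquad p_j^*\in V_j,\qquad\nabla\Phi_j(x_j^*)=p_{j-1}^*-r_jp_j^*,\qquad P_j(x_{j+1}^*-x_j^*)=0.\tag{5}$$

**Lemma 1.** *For all $x\in\mathcal X$ and all multipliers $p$, with $q=p-p^*$,*

$$\tfrac12E(x)-\zeta|q|^2\le\Psi_p(x)-\Psi_p(x^*)\le\tfrac32E(x)+\zeta|q|^2.$$

*Proof.* Let $e=x-x^*$. By (5), the middle expression equals $E(x)-S$, where

$$S=\sum_{j=1}^m\omega_j\langle q_{j-1}-r_jq_j,e_j\rangle=\sum_{j=1}^{m-1}\omega_{j+1}\langle q_j,e_{j+1}-e_j\rangle+\sum_{j=1}^{m-1}\omega_{j+1}\Big(1-\frac{r_j}{s_j}\Big)\langle q_j,e_j\rangle.$$

In the first sum on the right, $q_j\in V_j$ and $P_j(e_{j+1}-e_j)=P_j(x_{j+1}-x_j)$. By Cauchy–Schwarz and (2), its absolute value is at most $|q|\sqrt{2\delta E_2/\mu}$.

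The second sum involves only indices with $r_j<s_j$. For these, $\omega_{j+1}=\delta\omega_j$. Since $e_j\in V_j$, its absolute value is at most

$$|q|\sqrt\delta\,\|e\|_\omega\le|q|\sqrt{2\delta E_1/\mu}.$$

Thus the absolute value of $S$ is at most $2|q|\sqrt{\delta E/\mu}\le E/2+\zeta|q|^2$. $\square$

**Lemma 2.** *If $d_m=0$ and $d_{j-1}=a_j+r_jd_j$ for $j=1,\dots,m$, then $|d|\le2\|a\|_\omega$. In particular, $|g(x)-p^*|^2\le8E(x)$.*

*Proof.* For $j<m$ we have $\omega_jr_j^2\le\omega_js_j/4=\omega_{j+1}/4$. Since $|d|^2=\sum_{j\ge2}\omega_j\|d_{j-1}\|^2$, the triangle inequality gives $|d|\le\|a\|_\omega+|d|/2$.

For the second claim, take $a_j=\nabla\Phi_j(x_j)-\nabla\Phi_j(x_j^*)$. Convexity and $1$-smoothness give $\|a_j\|^2\le2B_{\Phi_j}(x_j,x_j^*)$, so $\|a\|_\omega^2\le2E(x)$. $\square$

**Proof of Theorem 1.** Suppose first that $D\le\kappa$, so $D_\kappa=D$. On $U_T$ the loss has condition number at most $\kappa D$. Also $\|\nabla\mathcal L(0)\|\le w_1$, which gives $\|\theta^*\|\le\kappa D$. Reducing the gap by the factor $\varepsilon^2/(\kappa D)^3$ is enough, and this takes $O(\sqrt{\kappa D}\log(D/\varepsilon))$ steps. Now let $D>\kappa$.

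*Cost of an epoch.* All gradients used lie in the relevant subspaces, so $x\in\mathcal X$ and $p_j\in V_j$ throughout. By (2), $\Psi_p$ is $\mu$-strongly convex on $\mathcal X$. Since $s_j\le1/4$,

$$\sum_{j<m}\omega_{j+1}\|e_{j+1}-e_j\|^2\le\tfrac94\|e\|_\omega^2\qquad\text{for every }e.$$

So $\Psi_p$ is smooth with constant $1+9/(4\delta)\le3/\delta$. Line 3(a) thus takes $O(1/\sqrt{\delta\mu})=O(\kappa)$ steps. Line 3(b) takes one step. The functions in line 3(c) are $\mu$-strongly convex and $1$-smooth on $V_j$, so that line takes $O(\sqrt\kappa\log\kappa)$ steps. An epoch has $O(\kappa)$ steps.

*Contraction.* Mark values at the end of an epoch by $+$. Let $\psi=\Psi_p-\Psi_p(x^*)$. Since $\min\psi\le0$, line 3(a) gives $\psi(x^+)\le\psi(x)/200$. Applying Lemma 1 to both sides yields

$$E^+\le\tfrac3{200}E+4\zeta|q|^2.\tag{6}$$

On $V_j$, the function $h_j(g_j(x^+)-\cdot)$ attains its minimum $0$ at $\bar p_j=P_jg_j(x^+)$. By (2), line 3(c) gives $\|p_j^+-\bar p_j\|\le\frac14\|p_j-\bar p_j\|$. Hence

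$$|q^+|\le\tfrac14|q|+\tfrac54|\bar p-p^*|.$$

Since $p_j^*\in V_j$, Lemma 2 gives $|\bar p-p^*|^2\le8E^+$. So $|q^+|^2\le\frac18|q|^2+25E^+$. Together with (6),

$$W^+\le\tfrac18|q|^2+26E^+\le\tfrac{78}{200}E+\big(\tfrac18+\tfrac{104}{500}\big)|q|^2\le\tfrac12W.$$

*Initial value.* Within a level, the $c_i$ are nonincreasing and at most $1$. Summation by parts shows that each level contributes a vector of norm at most $2$ to $\nabla\Phi_j(0)$. Therefore

$$G^2:=\sum_j\omega_j\|\nabla\Phi_j(0)\|^2\le\sum_{j\ge1}4^{1-j}(2j)^2<12.$$

Lemma 2 gives $|g(0)|\le2G$ and $|g(0)-p^*|^2\le8E(0)$. So $|p^*|^2\le8G^2+16E(0)$. By (3), the gradient of $\Psi_0$ at $0$ has norm $G$. Lemma 1 and strong convexity give

$$\tfrac12E(0)-\zeta|p^*|^2\le\Psi_0(0)-\Psi_0(x^*)\le G^2/(2\mu).$$

Since $16\zeta<1/4$, these inequalities imply $E(0)=O(\kappa)$. The initial value of $W$ is therefore $O(\kappa)$.

*Number of epochs.* For $\kappa\ge2$ we have $1/\delta\le\kappa^{14}$, so $1/s_j\le\min\{1/r_j,\kappa\}^{14}$. For $j<m$, the number $1/r_j$ is the product of $w_i/w_{i+1}$ over the tasks in level $j$. Also $\min\{ab,\kappa\}\le\min\{a,\kappa\}\min\{b,\kappa\}$ for $a,b\ge1$. It follows that $1/\omega_m\le D_\kappa^{14}$.

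Since $x_m^*=\theta^*$, after $n$ epochs

$$\|x_m-\theta^*\|^2\le\frac{2W}{\mu\omega_m}=O\big(2^{-n}\kappa^2D_\kappa^{14}\big).$$

As $\kappa\le1/\varepsilon$, it is enough to take $n=O(\log(D_\kappa/\varepsilon))$. $\square$

**Proof of Corollary 1.** Put $U_0=\{0\}$. Suppose inductively that the lexicographic optima of the first $j-1$ tasks form a coset of $U_{j-1}^\perp$. On this coset $F_{j-1}$ is constant, so minimizing $\mathcal L^j$ is the same as minimizing $F_j$. By (1), the minimizers form a coset of $U_j^\perp$, and they satisfy $\nabla F_j\in U_{j-1}$.

The lexicographic optimum $\theta^*\in U_T$ therefore satisfies (5) with $\Phi_j=F_j$ and $r_j=0$. The epoch analysis uses optimality only through (5). It applies with $1/\omega_m\le\kappa^{14(T-1)}$. $\square$

**Proof of Corollary 2.** Theorem 1 gives $\hat Z$ within $\varepsilon$ of $Z^*$. We fit it by the standard residual argument (cf. Oymak & Soltanolkotabi, 2019). Let $\rho=\phi(\theta)-\hat Z$, with initial norm $R_0\le R$. Iterate $\theta^+=\theta-\gamma J^\top\rho$ with $\gamma=1/(1+\Lambda R_0)$, stopping if $\rho=0$.

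We maintain $\|\theta-\theta_0\|\le2C(R_0-\|\rho\|)$. The next step has length at most $\|\rho\|$, so it stays in the given ball. Put $a=\|J^\top\rho\|^2\ge\|\rho\|^2/C^2$. Then

$$\|\rho^+\|\le\sqrt{\|\rho\|^2-\gamma(2-\gamma)a}+\tfrac12\Lambda\gamma^2a\le\|\rho\|-\frac{\gamma a}{2\|\rho\|}.$$

The decrease is at least $\|\theta^+-\theta\|/(2C)$, which preserves the invariant. It is also at least $\gamma\|\rho\|/(2C^2)$, which gives the stated number of passes. $\square$

## C PROOF OF THE LOWER BOUND

**Synopsis.** Two tasks form a long chain along which the solution decays slowly. Lighter tasks amplify the value at its end. A method must cross the chain before it can see that value. Apart from the notation of Sec. 3 and Definition 2, symbols in this section are local.

**Lemma 3.** *Let $\mathcal L^i(\theta)=\frac12\theta^\top H_i\theta-b_i^\top\theta$ be a $\kappa$-conditioned system on $\mathbb R^e$. Let $\{0\}=C_0\subseteq C_1\subseteq\dots\subseteq C_N$ be subspaces with $b_i\in C_1$ and $H_iC_t\subseteq C_{t+1}$ for all $i$ and $t<N$. Suppose a unit vector $z\perp C_N$ has $z^\top\theta^*\ge2\varepsilon$. Then for every $Q$ there is a random $\kappa$-conditioned quadratic system, with the same $\|\theta^*\|$ and $\|\nabla F_k(0)\|$, on which every method with at most $N$ steps and $Q$ queries has error greater than $\varepsilon$ with probability at least $0.98$.*

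*Proof.* Let $S=100e(Q+1)$ and fix a unit vector $\xi\in\mathbb R^S$. On matrices $X\in\mathbb R^{e\times S}$, define

$$\tilde{\mathcal L}^i(X)=\tfrac12\operatorname{tr}(X^\top H_iX)-b_i^\top X\xi.$$

This system has the same curvature bounds and initial gradient norms, and its optimum is $\theta^*\xi^\top$. Give the method $\tilde{\mathcal L}^i\circ O$, where $O$ is a Haar-distributed orthogonal map of $\mathbb R^{e\times S}$. Fix the method's random seed and treat its output as one last query.

We reveal $O$ gradually. In each step, first reveal its values on all queries of that step. Then reveal $O^{-1}$ on the resulting gradients of the $\tilde{\mathcal L}^i$. Each operation evaluates $O$ or $O^{-1}$ at a vector determined by the past. Conditionally, the unrevealed part is thus a uniform isometry between the orthogonal complements of the revealed subspaces.

So the image of a new query is a vector in the revealed range plus a multiple of a uniform unit vector orthogonal to that range. Generate this unit vector by projecting and normalizing a fresh standard Gaussian matrix. Let $\mathcal W\subseteq\mathbb R^S$ be the span of the rows of the $Q+1$ Gaussian matrices reserved for this purpose.

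The gradients are $H_iX-b_i\xi^\top$, and left multiplication keeps rows in $\mathcal W$. By induction, the revealed range after $t$ steps lies in

$$\{y\xi^\top:y\in C_t\}+\{X:\text{all rows of }X\text{ lie in }\mathcal W\}.$$

The image $X$ of the output lies in this space with $t=N$. Hence $X^\top z\in\mathcal W$, and the error is at least $2\varepsilon\operatorname{dist}(\xi,\mathcal W)$. The squared norm of the projection of $\xi$ on $\mathcal W$ has mean $1/100$. By Markov's inequality, $\operatorname{dist}(\xi,\mathcal W)\ge1/\sqrt2$ with probability at least $0.98$. $\square$

**Proof of Theorem 2.** Throughout, $\kappa_0$ is a sufficiently large absolute constant.

*Selecting tasks.* Put $i_0=1$. If $D<\kappa$, put $M=1$ and $i_1=T$. Otherwise, let $i_{l+1}$ be the first index with weight at most $w_{i_l}/\kappa$, continuing while one exists. Let $i_M$ be the last index chosen.

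The clipped ratios from $i_l$ to $i_{l+1}$ have product at most $\kappa^2$, and those after $i_M$ have product at most $\kappa$. In both cases

$$D_\kappa\le\kappa^{2M+1}.\tag{7}$$

Write $\nu_l=w_{i_l}/w_{i_1}$ and $\Delta=\min\{\kappa,D\}$. Then $\nu_0\ge\Delta$, $\nu_1=1$, and $\nu_{l+1}\le\nu_l/\kappa$ for $1\le l<M$.

*The instance.* Set

$$\ell=\lceil\sqrt\Delta/12\rceil,\qquad n=\Big\lfloor\frac{\sqrt\kappa}{528}\log\frac{D_\kappa}\varepsilon\Big\rfloor,\qquad\alpha=\frac2\kappa,\qquad A=\frac{\sqrt\kappa}4.$$

Then $n\ge2$, $\ell^2\le\Delta$ and $36\ell^2\le\kappa$. Let $K$ be $1/16$ times the Laplacian of a path with $3\ell$ vertices. Its kernel consists of the constant vectors, and its other eigenvalues lie in $[1/(36\ell^2),1/4]$. Let $u$ and $v$ be the unit-norm indicators of the first and last $\ell$ vertices.

Fix $J\in\{1,\dots,M\}$, to be chosen below. The variables are $x_1,\dots,x_n\in\mathbb R^{3\ell}$ and scalars $y_2,\dots,y_J$. Abbreviate $y_1=v^\top x_n$ and define

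$$\begin{aligned}
f_0&=\tfrac12\sum_{j\le n}x_j^\top Kx_j,\\
f_1&=\tfrac\alpha2\sum_{j\le n}\|x_j\|^2+\tfrac1{16}\sum_{j<n}(v^\top x_j-u^\top x_{j+1})^2-\tfrac1\kappa u^\top x_1,\\
f_l&=\tfrac\alpha2\big[(y_l-Ay_{l-1})^2+A^2y_{l-1}^2\big]\qquad(2\le l\le J).
\end{aligned}$$

Task $i_l$ has loss $f_l$ for $0\le l\le J$. All other losses are zero.

The nonzero Hessian eigenvalues of $f_0$ are at least $1/\kappa$. The bracket in $f_l$ lies between $y_l^2/2$ and $2y_l^2+3A^2y_{l-1}^2$. So for $l\ge1$, the sum $f_0+\dots+f_l$ is $(1/\kappa)$-strongly convex in the variables it involves. Every partial sum has Hessian norm at most

$$\tfrac14+\tfrac14+3\alpha+3\alpha A^2=\tfrac78+\tfrac6\kappa\le1.$$

The system is therefore $\kappa$-conditioned, with $\|\nabla F_k(0)\|\le1/\kappa$.

*Decay along the chain.* Let $\bar x$ minimize $\nu_0f_0+f_1$, and let $R=(\nu_0K+\alpha I)^{-1}$. Put $t_0=1/\kappa$, $t_n=0$, and $t_j=(v^\top\bar x_j-u^\top\bar x_{j+1})/8$ for $0<j<n$. Stationarity reads

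$$\bar x_j=R(t_{j-1}u-t_jv).$$

By reflection symmetry, $a:=u^\top Ru=v^\top Rv$. Also $b:=u^\top Rv\le a$. Substitution gives

$$b(t_{j-1}+t_{j+1})=(2a+8)t_j.$$

The matrix $R$ equals $1/\alpha$ on constant vectors and has norm at most $36\ell^2/\nu_0\le36$ on their complement. So $a$ and $b$ are within $36$ of $\kappa/6$. In particular, $\kappa/7\le b\le\kappa/5$.

Define $\vartheta>0$ by $\cosh\vartheta=(a+4)/b$. Then $20/\kappa\le\cosh\vartheta-1\le532/\kappa$. This gives $\sinh\vartheta\ge6/\sqrt\kappa$ and $\vartheta\le33/\sqrt\kappa$. The recurrence has the solution $t_j=t_0\sinh((n-j)\vartheta)/\sinh(n\vartheta)$, so

$$\bar y:=v^\top\bar x_n=bt_{n-1}\ge\frac{12}{7\sqrt\kappa}e^{-n\vartheta}\ge\frac{12}{7\sqrt\kappa}\Big(\frac\varepsilon{D_\kappa}\Big)^{1/16}.\tag{8}$$

*Amplification.* For $1\le l\le J$, minimizing $\sum_{k=l+1}^J\nu_kf_k$ over $y_{l+1},\dots,y_J$ leaves a term $\frac12\sigma_ly_l^2$, with $\sigma_J=0$. For $l<J$, setting these variables to zero shows that

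$$0\le\sigma_l\le2\alpha A^2\nu_{l+1}\le\alpha\nu_l/8.$$

Let $H\succeq\alpha I$ be the Hessian of $\nu_0f_0+f_1$ in $x$, and let $\tilde v$ be the unit vector with $y_1=\tilde v^\top x$. The Sherman–Morrison formula and minimization over each $y_l$ give

$$y_1^*=\frac{\bar y}{1+\sigma_1\tilde v^\top H^{-1}\tilde v}\ge\tfrac89\bar y,\qquad\frac{y_l^*}{y_{l-1}^*}=\frac{A\alpha\nu_l}{\alpha\nu_l+\sigma_l}\in\big[\tfrac89A,A\big]\quad(l\ge2).\tag{9}$$

For $J=M$, combine (7)–(9) with $\frac89A\ge\kappa^{1/4}$ and $\varepsilon^{1/16}\ge\varepsilon\kappa^{15/16}$:

$$y_M^*\ge\kappa^{(M-3)/4}(\varepsilon/D_\kappa)^{1/16}\ge\varepsilon\kappa^{(M+1)/8}\ge2\varepsilon.$$

Choose the smallest $J$ whose instance has $y_J^*\ge2\varepsilon$.

*Norm of the solution.* After eliminating $y_2,\dots,y_J$, the objective is $\alpha$-strongly convex in $x$ with initial gradient norm $1/\kappa$. So $\|x^*\|\le1/2$, which settles the case $J=1$.

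If $J>1$, adding $f_J$ can only increase each $\sigma_l$. By (9), it can only decrease $y_{J-1}^*$. Minimality of $J$ gives $y_J^*\le2A\varepsilon\le1/(2\sqrt\kappa)$. The $y_l^*$ at least double at each index, so $\|\theta^*\|\le1$.

*Counting steps.* Join two coordinates if some task Hessian couples them. Let $C_t$ be the span of the coordinates at graph distance less than $t$ from the first $\ell$ coordinates of $x_1$. These subspaces satisfy the inclusions in Lemma 3.

A path from that starting set to the last $\ell$ coordinates of $x_n$, or to any of $y_2,\dots,y_J$, must visit the $\ell$ middle vertices of every block. Hence the unit vector $z$ with $z^\top\theta=y_J$ is orthogonal to $C_{n\ell}$.

Lemma 3 now applies to every method with at most $n\ell$ steps, and averaging over $O$ gives a fixed instance on which the method fails. Finally,

$$n\ell\ge\frac{\sqrt\kappa\,\log(D_\kappa/\varepsilon)}{1056}\cdot\frac{\sqrt\Delta}{12}=\frac{N(w,\kappa,\varepsilon)}{12672}.\qquad\square$$
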